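# Distributed Experts against Adversaries That Watch the Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many messages $k$ sites need in order to predict with $n$ experts as well as a single learner, when the adversary adapts to their past predictions. We give a protocol with expected regret at most $6\sqrt{T\ln n}$ that sends $O(k\sqrt{T\log n}\,\log^{7/2}T)$ messages in expectation over $T$ rounds. Its predictions are statistically almost indistinguishable from those of a centralized learner. Conversely, once $k$ and $T/\log n$ exceed a constant, regret of this order requires $\Omega(\min\{T,k\sqrt{T\log n}\})$ messages.

## 1 Introduction

We study prediction with expert advice by $k$ sites that are connected through a coordinator. In each of $T$ rounds, one site has to follow one of $n$ experts, and only this site learns the payoffs. Forwarding every payoff gives the regret $O(\sqrt{T\log n})$ of a single learner [5], at the price of $\Theta(T)$ messages. Isolated sites send nothing and guarantee regret $O(\sqrt{kT\log n})$.

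Kanade, Liu and Radunović [10] introduced this *site prediction model*. Against an oblivious adversary, they obtained regret $O(\log n\,\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^{\epsilon})$ messages, for $0<\epsilon<1/5$ and $T\ge 2k^{2.3}$. They left two problems open: improving on both extremes against an adaptive adversary, and beating regret $\sqrt{kT}$ with $T^{1-\delta}f(k)$ messages. Later work on distributed experts [7, 14] treats a different model, in which costs are aggregated over the servers and the coordinator predicts.

We solve both problems for the usual adaptive adversary of online learning. It sees every prediction made so far, but not the internals of the system, as in adversarially robust distributed counting [15]. The definition in [10] also lets the adversary record the communication, and a lower bound of $(1-o(1))T/k$ messages is stated there for this stronger adversary. Our upper bound does not cover that adversary, whereas our lower bound does. We show that the message complexity of centralized regret is
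$$\widetilde\Theta\big(\min\{T,\;k\sqrt{T\log n}\}\big),$$
where only powers of $\log T$ are hidden.

Algorithms that rarely switch experts [6, 8] are natural candidates for saving messages, but an adaptive adversary can exploit them [1]. Our protocol instead imitates a learner that draws a fresh expert in every round. It has three ingredients.

- A small change of distribution affects a *list* of $\ell$ draws only about $\sqrt\ell$ times as much as a single draw. The sites can therefore use an outdated distribution, provided that a whole list is occasionally drawn from a residual law. This is a minorization argument in the manner of [11].
- The residual law must be used with a probability that depends on the norm of a distributed sum. We generate such an event from local conditions, using the cycle lemma [12].
- These events are frequent only if the payoffs have large quadratic variation at some time scale. As in game-theoretic probability [13], such variation can be turned into profit, which then pays for a smaller learning rate.

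Negative regret is also used in [10], to offset the cost of playing in blocks. Monitoring local conditions around a common reference model, and bounding communication through the learner's performance, are techniques of dynamic synchronization [9].

Sec. 2 describes the model and the protocol. Sec. 3 proves the upper and lower bounds, and Sec. 4 discusses their limits.

## 2 Distributed Prediction with Expert Advice

*Preliminaries:* In round $t$, the adversary picks a site $s_t\in[k]$ and payoffs $g_t\in[0,1]^n$, where $k,n\ge2$. Site $s_t$ chooses an expert $a_t$ and then observes $g_t$. We call $(s_t,g_t,a_t)_{t\le T}$ the **play**. An **adaptive adversary** knows the protocol and picks $(s_t,g_t)$ as a randomized function of the earlier play. The **regret** is
$$\mathrm{Reg}=\max_{a}\sum_{t}g_t(a)-\sum_t g_t(a_t).$$

All nodes know $k$, $n$, $T$ and the current round. Before and after each choice there are finitely many synchronous communication steps. Every message travels between one site and the coordinator. What a node does is a function of the time, its random bits, its own queries and payoffs, and the messages it has received.

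Our protocol uses private randomness only, and each message holds $O(n)$ numbers. The lower bound permits shared randomness and messages of any length.

**Definition 1.** A protocol is **$\rho$-consistent** if $\mathbb E\,\mathrm{Reg}\le\sqrt{\rho T\ln n}$ against every adaptive adversary. Its **communication** is the supremum, over these adversaries, of the expected number of messages.

*Distributed Sampling:* Let $r$ be a positive **reference distribution** on $[n]$ that all nodes know. Write $\langle x,y\rangle=\sum_a r(a)x(a)y(a)$ and $\|x\|^2=\langle x,x\rangle$. Call $x$ centered if $\langle x,\mathbf 1\rangle=0$.

A **sampler** has public parameters $\ell\in\mathbb N$ and $b\in(0,1/2]$. Site $j$ holds a centered vector $x^j$, and $x=\sum_jx^j$ satisfies $\|x\|_\infty\le b$. The sampler answers up to $\ell$ requests at arbitrary sites. The answers should look like independent draws from the distribution $r(1+x)$, where the product is coordinatewise. Put
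$$K=10\ln T,\qquad \lambda=K(\sqrt\ell\,\|x\|+b),\qquad P_x=\big(r(1+x)\big)^{\otimes 2\ell},\qquad P_0=r^{\otimes 2\ell}.$$
For $\gamma\in\mathbb R^n$, let $\gamma[y]=\sum_a\sqrt{r(a)}\,\gamma(a)y(a)$. Steps 1 and 2 below are executed once, before the first request.

1. Each site $j$ generates a Poisson process of pairs $(u,\gamma)\in(0,\infty)\times\mathbb R^n$ with intensity $K\sqrt{2\pi\ell}\;du\otimes\mathcal N(0,I_n)$. It reports each pair that violates the **local condition** $\gamma[x^j]\le u$, together with $\gamma[x^j]$. Only these finitely many pairs need to be generated.
2. Each report starts a **walk**. The coordinator polls the other sites $i$ in a fresh random order and adds their values $\gamma[x^i]$ to $\gamma[x^j]$. The walk dies as soon as the running sum is at most $u$. An **alarm** is raised if some walk survives all $k$ sites. Independently, the coordinator raises an alarm with probability $1-e^{-Kb}$.
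3. Without an alarm, every request is answered by a private draw from $r$.
4. After an alarm, the coordinator collects all $x^j$ and draws a list in $[n]^{2\ell}$ with probability proportional to $(P_x-e^{-\lambda}P_0)^+$. Each site answers requests by drawing without replacement from an urn, which is initially empty. When a request finds the urn empty, the site fetches the next $\lceil\ell/k\rceil$ entries of the list as a vector of $n$ counts.

After each request, every urn holds fewer than $\ell/k$ entries. Hence at most $2\ell$ entries are fetched, in at most $2k$ fetches.

*The Protocol:* Let $R_\varphi=2^\varphi\sqrt{T\ln n}$ and $\eta_\varphi=(\ln n)/R_\varphi$ for $\varphi=0,1,\dots$. We assume $\eta_0\le1/16$, since otherwise full communication already meets our bounds. In particular, $T\ge177$.

Let $h\ge1$ be the largest integer with $8\eta_0h2^h\le1$. Divide time into **epochs** of length $L=2^h$. For the analysis, pad the last epoch with rounds of zero payoff.

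Epochs are grouped into **phases** $\varphi=0,1,\dots$, and phase $\varphi$ uses $\eta=\eta_\varphi$. The reference distribution of an epoch is $r(a)\propto\exp(\eta\sum_tg_t(a))$, where the sum runs over the earlier epochs of the phase. After each epoch, the sites report their summed payoff vectors and their earned payoffs. The phase ends if the regret over its rounds is at most $-3R_\varphi$. The coordinator then announces the next $r$ and $\eta$.

Within an epoch, let $\bar g_t=g_t-(r\cdot g_t)\mathbf 1$. For a dyadic subinterval $I$ of the epoch, define
$$S_I^j=\sum_{t\in I:\,s_t=j}\bar g_t,\qquad S_I=\sum_jS_I^j,\qquad v_I=\|S_I\|^2+\sum_j\|S^j_I\|^2 .$$
A **pair of level** $i\in\{0,\dots,h-1\}$ consists of the left half $I$ and the right half $I'$ of a dyadic interval of length $2^{i+1}$. When $I$ ends, a sampler is started for the rounds of $I'$, with
$$\ell=2^i,\qquad b=8\eta h\ell,\qquad x_I^j=4\eta(2h-i)S_I^j,\qquad x_I=\sum_jx_I^j .$$
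The vectors $x_I$ and $x_I^j$ are centered, and their entries are at most $b\le1/2$ in absolute value.

In round $t$, site $j=s_t$ picks a level uniformly at random. If $t$ lies in the left half of its pair at this level, the site draws $a_t$ from $r$. If $t$ lies in the right half $I'$, the site tosses a fair coin. On heads it requests $a_t$ from the sampler of the pair, and on tails it draws $a_t$ from $r(1+x_I^j)$.

## 3 Performance Guarantees

We first analyze the sampler, then bound the regret and the communication of the protocol, and finally prove the lower bound. We start with a form of the cycle lemma [12].

**Lemma 2.** For real numbers $\xi_1,\dots,\xi_m$, with indices taken modulo $m$,
$$\sum_{j=1}^m\Big(\min_{1\le i\le m}(\xi_j+\dots+\xi_{j+i-1})\Big)^+=\Big(\sum_{j=1}^m\xi_j\Big)^+ .$$

*Proof.* If the total is not positive, both sides vanish. Otherwise, let $W_i$ be the partial sums of the periodic extension, with $W_0=0$, and let $U_j=\min_{i\ge j}W_i$. This minimum is attained within one period. The $j$-th term is therefore $(U_j-W_{j-1})^+=U_j-U_{j-1}$. These terms add up to $U_m-U_0=W_m$. ∎

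**Lemma 3.** The sampler raises an alarm with probability exactly $1-e^{-\lambda}$. Its expected number of messages is
$$O\Big(kK\Big[b+\sqrt\ell\,\Big(\|x\|^2+\sum_j\|x^j\|^2\Big)^{1/2}\Big]\Big).$$

*Proof.* Let $J_1,\dots,J_k$ be a uniformly random order of the sites, and put $y_m=x^{J_1}+\dots+x^{J_m}$. The number of walks that survive their first $m$ sites is Poisson with mean
$$N_m=K\sqrt{2\pi\ell}\;k\;\mathbb E\Big(\min_{i\le m}\gamma[y_i]\Big)^+ .$$
The law of $(J_1,\dots,J_m)$ is invariant under cyclic shifts. By Lemma 2, the expectation thus equals $\frac1m\mathbb E(\gamma[y_m])^+$. Given the order, $\gamma[y_m]$ is a centered Gaussian with variance $\|y_m\|^2$. Hence
$$N_m=K\sqrt\ell\;\frac km\;\mathbb E\|y_m\| .$$
In particular $N_k=K\sqrt\ell\,\|x\|$, which gives the alarm probability.

With $D^2=\sum_j\|x^j\|^2$, we have
$$\mathbb E\|y_m\|^2=\frac mkD^2+\frac{m(m-1)}{k(k-1)}\big(\|x\|^2-D^2\big)\le\frac mkD^2+\frac{m^2}{k^2}\|x\|^2 .$$
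So the walks cost at most $3\sum_mN_m\le3kK\sqrt\ell\,(\|x\|+2D)$ messages in expectation. An alarm has probability at most $\lambda$ and costs $O(k)$ messages. ∎

The protocol imitates the following **ideal game**. Phases and reference distributions are the same functions of the play as before, but $a_t$ is drawn afresh from
$$p_t=r\Big(1+\frac1{2h}\sum_{(I,I'):\,t\in I'}\big(x_I+x_I^{s_t}\big)\Big).\tag{1}$$

**Lemma 4.** For every adaptive adversary, the laws of the play under the protocol and in the ideal game have total variation distance at most $T^{-3}$.

*Proof.* Consider one sampler. If there is no alarm, we may pretend that requests are served as in Step 4 from a list with law $P_0$. With or without an alarm the list is exchangeable, so we may also pretend that each site reads its entries in order. Neither change affects the law of the play.

The play now depends on Steps 1 and 2 only through the list. Let $\nu=(P_x-e^{-\lambda}P_0)^+$, with total mass $|\nu|\ge1-e^{-\lambda}$. By Lemma 3, the law of the list, given everything before the sampler starts, is
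$$e^{-\lambda}P_0+(1-e^{-\lambda})\,\nu/|\nu|\;\le\;\max\{P_x,\,e^{-\lambda}P_0\}.$$
Its distance from $P_x$ is therefore at most $\delta=e^{-\lambda}P_0\big(P_x/P_0<e^{-\lambda}\big)$.

Put $\theta=K/(2\lambda)$, so that $\theta\lambda=5\ln T$. If $\theta<1$, then $\delta\le e^{-\lambda}\le T^{-5}$. Suppose that $\theta\ge1$. Both $\|x\|_\infty$ and $\sqrt\ell\,\|x\|$ are at most $1/(2\theta)$. For $|y|\le1/(2\theta)$, the second derivative of $(1+y)^{-\theta}$ is at most $16\theta^2$, so
$$(1+y)^{-\theta}\le1-\theta y+8\theta^2y^2 .$$
Since $x$ is centered, Markov's inequality for $(P_x/P_0)^{-\theta}$ gives
$$\delta\le e^{-\theta\lambda}\big(1+8\theta^2\|x\|^2\big)^{2\ell}\le e^4T^{-5}.$$

There are at most $2T$ samplers. Coupling them one after the other, we can replace the law of every list by its $P_x$ at a total cost of $2e^4T^{-4}\le T^{-3}$.

After this replacement, the unread entries of a list are independent draws from $r(1+x_I)$, given the play and the sites' choices of levels and coins so far. Every request reads an unread entry, whose position is determined by the sequence of requesting sites. Averaging over the level and the coin of round $t$ yields (1). ∎

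The next inequality holds for every play. Its negative term is what bounds the communication.

**Lemma 5.** Over any initial sequence of epochs of phase $\varphi$,
$$\max_a\sum_tg_t(a)-\sum_tp_t\cdot g_t\;\le\;3R_\varphi-\frac{\eta_\varphi}{h}\sum_Iv_I ,$$
where $I$ ranges over the dyadic subintervals of these epochs.

*Proof.* Fix an epoch $E$, and let $Q_i$ be the sum of $v_I$ over its dyadic subintervals of length $2^i$. By (1), a pair of level $i$ contributes
$$\frac{2\eta(2h-i)}h\Big(\langle S_I,S_{I'}\rangle+\sum_j\langle S^j_I,S^j_{I'}\rangle\Big)=\frac{\eta(2h-i)}h\big(v_{I\cup I'}-v_I-v_{I'}\big)$$
to $\sum_{t\in E}(p_t-r)\cdot g_t$. Summation by parts gives
$$\sum_{i=0}^{h-1}(2h-i)(Q_{i+1}-Q_i)=hQ_h+\sum_{i=0}^hQ_i-(2h+1)Q_0 .$$
Since $Q_h\ge\|S_E\|^2$, it follows that
$$\sum_{t\in E}(p_t-r)\cdot g_t\ge\eta\|S_E\|^2+\frac\eta h\sum_{I\subseteq E}v_I-3\eta Q_0.\tag{2}$$

Now consider the potential $\frac1\eta\ln\sum_a\exp(\eta\sum_tg_t(a))$, where $t$ runs over the phase so far. It starts at $R_\varphi$ and is at least the payoff of the best expert. Because $\eta\|S_E\|_\infty\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, its increase during $E$ is
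$$\sum_{t\in E}r\cdot g_t+\frac1\eta\ln\sum_ar(a)e^{\eta S_E(a)}\le\sum_{t\in E}r\cdot g_t+\eta\|S_E\|^2 .$$
Combine this with (2) and sum over the epochs. As $\|\bar g_t\|^2\le1/4$, the terms $3\eta Q_0$ add up to at most $\frac32\eta T\le\frac32R_0$. ∎

Let $M$ be the largest absolute value of $\sum_t(p_t\cdot g_t-g_t(a_t))$ over all intervals of rounds. In the ideal game, the summands are martingale differences of variance at most $1/4$. Doob's inequality then gives $\mathbb EM\le2\sqrt T$.

**Theorem 6.** Against every adaptive adversary, the protocol has $\mathbb E\,\mathrm{Reg}\le6\sqrt{T\ln n}$.

*Proof.* The regret is at most the sum of the regrets of the phases. By Lemma 5, the last phase $\varphi$ has regret at most $3R_\varphi+M$. Each earlier phase $\varphi'$ has regret at most $-3R_{\varphi'}$. Hence $\mathrm{Reg}\le3R_0+M$. By Lemma 4,
$$\mathbb E\,\mathrm{Reg}\le3R_0+2\sqrt T+2T^{-2}\le6R_0 .\qquad∎$$

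**Theorem 7.** The communication of the protocol is $O\big(k\sqrt{T\log n}\,\log^{7/2}T\big)$.

*Proof.* We have $h=O(\log T)$ and $1/L\le16\eta_0(h+1)$. So the ends of the epochs cost $O(k\eta_0hT)$ messages, which is within the bound. By Lemma 3, the samplers cost $O(kKh\,\mathbb EF)$ messages in expectation, where
$$F=\sum_{(I,I')}\eta\big(|I|+\sqrt{|I|\,v_I}\big)$$
and $\eta$ is the rate in force during $I$.

Note that $\sum_{(I,I')}|I|\le hT$ and $v_I\le2|I|^2$. Thus $F$ is a function of the play that is bounded by $O(hT)$. By Lemma 4, it suffices to bound $\mathbb EF$ in the ideal game.

Consider phase $\varphi$ without its last epoch. The regret over these rounds exceeds $-3R_\varphi$, because the phase had not yet ended. Lemma 5 therefore gives
$$\eta_\varphi^2\sum_Iv_I\le h\,(6\ln n+\eta_0M).$$
The last epoch adds at most $4\eta_0^2L^2\le1$ to the left side.

Phase $\varphi$ can only end if $3R_\varphi\le T$, so there are $O(\log T)$ phases. Over the whole game, then, $\mathbb E\sum_I\eta^2v_I=O(\log^2T\,\log n)$. By the Cauchy–Schwarz inequality,
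$$\mathbb EF\le\eta_0hT+\Big(hT\;\mathbb E\sum_I\eta^2v_I\Big)^{1/2}=O\big(\sqrt{T\log n}\,\log^{3/2}T\big).$$
Multiplying by $kKh=O(k\log^2T)$ completes the proof. ∎

We now turn to the lower bound. The adversary spreads a weak trend over many sites and withdraws it to the extent that the predictions betray it. Applied naively this fails, because sites could reveal the trend without communicating, simply by echoing their own payoffs. The adversary therefore pools evidence only from secretly chosen *control* sites, whose payoffs are pure noise.

*The Adversary:* Fix a protocol. Let $d=\lfloor\log_2n\rfloor$ and $T_0=\lfloor T/d\rfloor$. The parameters are positive integers $k_0\le k$ and $\Delta$, and a number $\mu>0$, such that
$$B:=k_0\Delta\le T_0,\qquad \mu^2B\ge1,\qquad \varepsilon:=100\mu\sqrt\Delta\le1/8.\tag{3}$$
There are $d$ **stages**, each consisting of $\kappa=\lfloor T_0/B\rfloor$ **blocks** of $B$ rounds. The remaining rounds have zero payoffs.

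Label the experts by vectors in $\{\pm1\}^d$, using every label at least once. In round $t$ of stage $i$, the adversary draws a sign $z_t$ and pays $(1+e_iz_t)/2$ to each expert with label $e$. Let $X_t$ be the $i$-th coordinate of the label of $a_t$, and let $Y_i$ be the sum of the signs $z_t$ of stage $i$. Then
$$2\,\mathrm{Reg}=\sum_{i=1}^d|Y_i|-\sum_tX_tz_t.\tag{4}$$

In each block, the sites $1,\dots,k_0$ in turn receive a **segment** of $\Delta$ consecutive rounds. For each block, the adversary draws a uniform sign $\sigma$ and declares each of these sites **live** or **control** by a fair coin. Its **record** $G_t$ in round $t$ consists of

- the play of all earlier blocks,
- the types of the sites $1,\dots,s_t$ in this block, and
- the values $(X_{t'},z_{t'})$ of those rounds $t'<t$ of this block that lie in a control segment or in the current segment.

Put $\hat\sigma_t=\mathbb E[\sigma\mid G_t]$, with value $0$ on records of probability zero. Let
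$$\Gamma_t^{\pm}=\prod_{t'}\big(1+z_{t'}\mu_{t'}(\pm1-\hat\sigma_{t'})\big),$$
where $t'$ runs over the earlier rounds of the current segment. Set $\mu_t=\mu$ if $s_t$ is live and both $|\ln\Gamma^+_t|$ and $|\ln\Gamma^-_t|$ are at most $\varepsilon/4$. Otherwise set $\mu_t=0$. Finally, draw $z_t$ with mean $\mu_t(\sigma-\hat\sigma_t)$.

By recursion on $t$, this defines an adaptive adversary. It never looks at a message.

Each factor changes $\ln\Gamma^\pm$ by at most $3\mu\le\varepsilon/4$. So throughout a segment, including at its end,
$$|\ln\Gamma^\pm|\le\varepsilon/2.\tag{5}$$
In a live segment, the bound $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$ shows that $\ln\Gamma_t^\pm$ is within $8\mu^2\Delta$ of a centered martingale with variance at most $4\mu^2\Delta$. Its expected absolute value is thus at most $3\mu\sqrt\Delta$. By Markov's inequality, $\Pr(\mu_t=0\mid s_t\text{ live})\le1/4$, and so
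$$\Pr(\mu_t=\mu)\ge3/8.\tag{6}$$

The first lemma bounds the gain of the protocol, no matter how much it communicates.

**Lemma 8.** In every block, $\sum_t\mathbb E[X_tz_t]\le2\mu\sqrt B$.

*Proof.* Let $\delta_t=\mathbb E[\sigma\mid G_t,X_t]-\hat\sigma_t$. Since $z_t$ is revealed only after $X_t$ is chosen,
$$\mathbb E[X_tz_t]=\mathbb E[X_t\mu_t(\sigma-\hat\sigma_t)]=\mathbb E[X_t\mu_t\delta_t]\le\mu\,\mathbb E\big[|\delta_t|;\ s_t\text{ live}\big].$$
For a record $G$, put $\alpha_\pm=\Pr(\sigma=\pm1,\,G_t=G)$ and $f_\pm=\Pr(X_t=1\mid\sigma=\pm1,\,G_t=G)$. Bayes' rule gives
$$\mathbb E\big[|\delta_t|;\ G_t=G\big]=\frac{4\alpha_+\alpha_-}{\alpha_++\alpha_-}\,|f_+-f_-|,\tag{7}$$
read as zero if $\alpha_+\alpha_-=0$.

Change the type of the current site from control to live. The protocol does not see types. So the probability of any complete history up to $X_t$ is multiplied by $\Gamma_t^\sigma$, which depends only on $\sigma$ and the live record. Hence $f_\pm$ stay the same, while by (5) each of $\alpha_\pm$ grows by a factor of at most $2$. The fraction in (7) is monotone and homogeneous of degree one. Summing over the records, we obtain
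$$\mathbb E\big[|\delta_t|;\ s_t\text{ live}\big]\le2\,\mathbb E\big[|\delta_t|;\ s_t\text{ control}\big].$$

Now start from the play of the earlier blocks, and reveal in temporal order the types and the values $X_t,z_t$ of the control rounds. The conditional expectations of $\sigma$ form a martingale in $[-1,1]$ that starts at $0$. The variables $\delta_t\mathbf 1\{s_t\text{ control}\}$ are among its increments, so their second moments sum to at most $1$. By Cauchy–Schwarz, their first absolute moments sum to at most $\sqrt B$. ∎

The second lemma shows that the trend persists unless many messages are sent. It uses the product structure of transcripts [2, 3], and it accounts for the information carried by silence.

**Lemma 9.** If the protocol sends $C$ messages in expectation during a block, then $\mathbb E\hat\sigma_t^2\le\frac52\varepsilon^2(C+1)$ in every round $t$ of the block.

*Proof.* Condition on all earlier blocks, all random bits of the protocol, all types, and the signs of all control segments, which may be drawn in advance. These are independent of $\sigma$. We average over them at the end.

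Let $z^j$ be the string of signs of site $j$ in this block before round $t$. Let $\tau$ be the timed transcript of the block before round $t$, followed by one extra message in which $s_t$ announces $z^{s_t}$. Write $j\in\tau$ if site $j$ sends or receives a message in $\tau$. The transcript determines $G_t$, so by Jensen's inequality it suffices to bound the second moment of $\mathbb E[\sigma\mid\tau]$.

In the segment of a live site $j$, the record is a function of the earlier messages and the earlier signs of $j$. For fixed $\tau$, the adversary's rule thus defines a distribution $w^j_\sigma$ on the strings $z^j$. By (5), $e^{-\varepsilon}\le w_+^j/w_-^j\le e^\varepsilon$.

Let $q_\sigma^j(\tau)$ be the $w_\sigma^j$-probability that site $j$, given its incoming messages in $\tau$, sends exactly its outgoing messages in $\tau$. A run produces $\tau$ if and only if every node is consistent with $\tau$ in this sense. So for every possible transcript,
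$$\Pr(\tau\mid\sigma)=\prod_{j\text{ live}}q^j_\sigma(\tau).$$

Put $\psi_j=\ln(q^j_+/q^j_-)\in[-\varepsilon,\varepsilon]$ and $\psi=\sum_j\psi_j$. Then $\mathbb E[\sigma\mid\tau]=\tanh(\psi/2)$. The inequality $\tanh^2y\le y\tanh y$ gives
$$\mathbb E\tanh^2(\psi/2)\le\tfrac12\sum_j\mathbb E[\sigma\psi_j].$$
Next, $\Pr(\tau\mid\sigma)e^{-\sigma\psi_j}$ is the law of the transcript when the signs of site $j$ alone are drawn using $-\sigma$. Hence $\mathbb Ee^{-\sigma\psi_j}=1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain $\mathbb E[\sigma\psi_j]\le\mathbb E\psi_j^2$.

It remains to show that $\mathbb E\psi_j^2\le5\varepsilon^2\Pr(j\in\tau)$, because each message involves only one site. Transcripts with $j\in\tau$ contribute at most $\varepsilon^2\Pr(j\in\tau)$.

For the other transcripts we use the bound $|\psi_j|\le4\varepsilon(1-q_\sigma^j)$. It is clear if $1-q_\sigma^j\ge1/4$. Otherwise, the ratio bound applied to the complementary event shows that $q^j_+$ and $q^j_-$ are at least $1/2$ and differ by at most $2\varepsilon(1-q^j_\sigma)$, and the bound follows. Consequently $\psi_j^2\le4\varepsilon^2(1/q^j_\sigma-1)$.

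For $j\notin\tau$, the number $\Pr(\tau\mid\sigma)/q^j_\sigma(\tau)$ is the probability of $\tau$ in a run where site $j$ is prevented from sending. These numbers sum to at most $1$. Therefore
$$\sum_{\tau:\,j\notin\tau}\Pr(\tau\mid\sigma)\,\psi_j^2\le4\varepsilon^2\big(1-\Pr(j\notin\tau\mid\sigma)\big)=4\varepsilon^2\Pr(j\in\tau\mid\sigma).\qquad∎$$

**Lemma 10.** There is an absolute constant $c_0\in(0,1]$ such that $\mathbb E|Y_i|\ge c_0\mu B\sqrt\kappa$ for every stage $i$ in which at most $\kappa/(40\varepsilon^2)$ messages are sent in expectation.

*Proof.* Let $Z_1,\dots,Z_\kappa$ be the sums of the signs $z_t$ in the blocks of the stage, and let $\sigma_1,\dots,\sigma_\kappa$ be their hidden signs. Since $\mathbb E[z_t\mid G_t]=0$, the $Z_m$ are martingale differences. Moreover, $\mathbb E[\sigma z_t]=\mathbb E[\mu_t(1-\hat\sigma_t^2)]$. By (6) and Lemma 9,
$$\sum_m\mathbb E[\sigma_mZ_m]\ge\kappa\mu B\Big(\frac38-\frac52\varepsilon^2-\frac1{16}\Big)\ge\frac{\kappa\mu B}4 .$$
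Thus $\mathbb EY_i^2=\sum_m\mathbb EZ_m^2\ge\kappa\mu^2B^2/16$.

Burkholder's inequality [4] implies that $\|\sum_m\xi_m\|_{L^4}^2=O(\sum_m\|\xi_m\|_{L^4}^2)$ for martingale differences $\xi_m$. Each $Z_m$ is within $2\mu B$ of a martingale with $B$ bounded increments. So $\|Z_m\|_{L^4}=O(\mu B+\sqrt B)$, which is $O(\mu B)$ by (3). A second application gives $\|Y_i\|_{L^4}=O(\mu B\sqrt\kappa)$. The claim follows from Hölder's inequality $\|Y_i\|_{L^2}^3\le\|Y_i\|_{L^1}\|Y_i\|_{L^4}^2$. ∎

**Theorem 11.** There is an absolute constant $c>0$ such that, for $1\le\rho\le c\min\{k,\,T/\ln n\}$, every $\rho$-consistent protocol has communication at least
$$\frac c\rho\,\min\big\{T,\;k\sqrt{T\ln n}\big\}.$$

*Proof.* Choose
$$k_0=\min\{k,\lfloor T_0/2\rfloor\},\qquad\Delta=\Big\lceil\frac{8\sqrt{T_0}}{c_0k_0}\Big\rceil,\qquad\mu=\frac{24}{c_0}\sqrt{\frac\rho B}.$$
Then $\varepsilon^2=(2400/c_0)^2\rho/k_0$ and $8\sqrt{T_0}/c_0\le B\le k_0+8\sqrt{T_0}/c_0$. If $c$ is small enough, both $T_0$ and $k_0/\rho$ are large, and (3) holds. We also have $\sqrt{\kappa/B}\le\sqrt{T_0}/B\le c_0/8$.

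Suppose that the protocol sends at most $d\kappa/(80\varepsilon^2)$ messages in expectation. Then Lemma 10 applies to at least half of the stages. By (4) and Lemma 8,
$$2\,\mathbb E\,\mathrm{Reg}\ge d\mu\Big(\frac{c_0}2B\sqrt\kappa-2\kappa\sqrt B\Big)\ge\frac{c_0}4\,d\mu B\sqrt\kappa=6d\sqrt{\rho B\kappa}.$$
Since $B\kappa\ge T_0/2$, $dT_0\ge T/2$ and $d\ge\frac12\ln n$, we get $\mathbb E\,\mathrm{Reg}\ge\frac3{\sqrt8}\sqrt{\rho T\ln n}$. This contradicts $\rho$-consistency. The communication therefore exceeds
$$\frac{d\kappa}{80\varepsilon^2}=\Omega\Big(\frac T{\rho\Delta}\Big)=\Omega\Big(\frac T\rho\min\Big\{1,\frac k{\sqrt{T_0}}\Big\}\Big).$$
As $T_0=\Theta(T/\ln n)$, this is the claim. ∎

Full communication with exponential weights [5] is $1$-consistent and uses $O(T)$ messages. Together with Theorems 6, 7 and 11, this gives the main result.

**Corollary 12.** Fix $\rho\ge36$, and let $\min\{k,\,T/\ln n\}\ge\rho/c$. The least communication of a $\rho$-consistent protocol is
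$$\Omega\big(\min\{T,\,k\sqrt{T\log n}\}\big)\qquad\text{and}\qquad O\big(\min\{T,\,k\sqrt{T\log n}\,\log^{7/2}T\}\big).$$

## 4 Discussion

Against an adversary that reacts to the predictions, centralized regret costs about $\sqrt{T\log n}$ messages per site. Up to logarithmic factors, communication can be sublinear in $T$ exactly when $k$ is below $\sqrt{T/\log n}$. Corollary 12 needs some lower limit on $k$ and $T/\log n$, since isolated sites already have regret $O(\sqrt{T\log n})$ when either quantity is bounded.

The protocol relies on two features of the model. First, the traffic must be hidden. Lemma 4 averages over the occurrence of an alarm, and an eavesdropper would know which case applies. Second, the nodes must know the round number. A global counter is also assumed in [10], where an approximate one suffices, whereas our dyadic schedule uses the exact count. We do not know whether this can be avoided.

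Two gaps remain. The bounds of Corollary 12 differ by a factor of $\log^{7/2}T$. Moreover, Theorem 11 decays like $1/\rho$ as more regret is tolerated, and we have no protocol that matches it when $\rho$ grows polynomially in $T$.

## References

1. Altschuler, J., Talwar, K.: Online learning over a finite action set with limited switching. COLT (2018)
2. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68 (2004)
3. Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.: Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC (2016)
4. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. 1 (1973)
5. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. 55 (1997)
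6. Geulen, S., Vöcking, B., Winkler, M.: Regret minimization for online buffering problems using the weighted majority algorithm. COLT (2010)
7. Jia, Z., Pang, Q., Tran, T., Woodruff, D.P., Zhang, Z., Zheng, W.: Communication bounds for the distributed experts problem. NeurIPS (2024)
8. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71 (2005)
9. Kamp, M., Bothe, S., Boley, M., Mock, M.: Communication-efficient distributed online learning with kernels. ECML PKDD (2016). arXiv:1911.12899
10. Kanade, V., Liu, Z., Radunović, B.: Distributed non-stochastic experts. NIPS (2012). arXiv:1211.3212
11. Nummelin, E.: A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. verw. Gebiete 43 (1978)
12. Takács, L.: Combinatorial Methods in the Theory of Stochastic Processes. Wiley (1967)
13. Vovk, V.: Continuous-time trading and the emergence of volatility. Electron. Commun. Probab. 13 (2008)
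14. Woodruff, D.P., Zhou, S.: Better bounds for the distributed experts problem. ICLR (2026). arXiv:2603.09168
15. Xiong, Z., Zhu, X., Huang, Z.: Adversarially robust distributed count tracking via partial differential privacy. NeurIPS (2023)
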